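\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Pin}{P_{\rm in}}
\newcommand{\Pout}{P_{\rm out}}
\newcommand{\Pnew}{\widetilde P_{\rm out}}

\title{Error Bounds and the Optimal Cost of Utility Indifference Pricing for Incomplete Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
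For incomplete preferences given by $q$ expected utilities of $d$ currencies, Rudloff and Ulus defined set-valued buy and sell prices and enclosed them between computable subsets and supersets, leaving the approximation error open. We give a necessary and sufficient condition for guaranteed convergence of their subsets, together with an explicit linear error bound. Their supersets need not converge, and we replace them by smaller ones that do. We then determine the cost of pricing. Under a regularity condition, accuracy $\eps$ on a bounded range of prices is reached with $O(\eps^{-(q+d-2)/2})$ convex programs, each involving a single hedge. No algorithm that accesses the market through optimization problems achieves a better order. For explicitly given piecewise linear models the same exponent is optimal for the running time, assuming the strong exponential time hypothesis, and exact pricing is coNP-hard already for two priors or two utilities. For conical markets we identify the ordering cones under which the pricing problem is bounded.
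\medskip

\noindent{\bf Keywords:} indifference price bounds, incomplete preferences, convex vector optimization, error bounds, complexity.
\medskip

\noindent{\bf JEL Classification:} D81, C61, C63, G13
\end{abstract}

\section{Introduction}

An investor with one utility function finds the indifference price of a claim by comparing two numbers, the optimal expected utilities with and without the claim. A committee, or an investor with several priors, has to compare two sets of attainable utility vectors. Rudloff and Ulus~\cite{RU} call $p\in\R^d$ a buy price if everything attainable without the claim remains attainable after buying it at $p$. They show that the buy prices form a convex lower set which is monotone and concave in the claim. For complete preferences its boundary contains the prices of Benedetti and Campi~\cite{BC}.

The computational result of~\cite{RU} starts from an $\eps$-solution of the vector-valued utility maximization problem, obtained with the algorithms of~\cite{LRU}, and builds from it a subset and a superset of the price set. The distance between these sets is left undetermined, and the subset may be empty \cite[Remark~5.2]{RU}. It is also left open when the vector optimization problems defining them are bounded \cite[Section~6.2]{RU}.

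Convex vector optimization has advanced since then. Ararat, Ulus and Umer~\cite{AUU} approximate an upper image in $\R^q$ with error $O(k^{-2/(q-1)})$ after $k$ iterations, see also~\cite{Als}, and unbounded problems are treated in~\cite{WURKH,KU}. These results concern the image of one given problem. The price set is defined by an inclusion between two images, one of which moves with the price. To our knowledge, neither an error bound nor a complexity bound has been available for it.

Our first result, Theorem~\ref{thm:error}, settles the question of the error. If one more unit of each currency raises all attainable utilities by a fixed amount, then the subset of~\cite{RU} and a new, smaller superset lie within $O(\eps)$ of each other, with explicit constants. The bound is local in general, and uniform in the univariate and conical models of Section~\ref{sect:cases}. If the condition fails, then the subset can be empty for every $\eps$. The superset has to be changed, since the original one can be wrong even when the utility maximization problem is solved exactly.

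Our main result, Theorem~\ref{thm:main}, states that the number of hedges that must be computed to obtain the price set to accuracy $\eps$ is, in the worst case over regular models, of the exact order
\[
\eps^{-(q+d-2)/2}.
\]
Thus the costs of resolving the $q$ criteria and the $d$ currencies multiply. The lower bound is unconditional and covers randomized algorithms. Theorem~\ref{thm:time} adds that the difficulty persists when the market is frictionless and fully known. Both theorems hold whether the incompleteness comes from beliefs alone or from tastes alone.

Several tools are classical. The error bound uses Robinson's device of mixing with a Slater point~\cite{Rob}. The algorithm uses the constructions of Dudley~\cite{Dud} and of Bronshteyn and Ivanov~\cite{BI}, and the lower bound on hedges is a resisting oracle argument in the sense of~\cite{NY}. The closest complexity results are those of Pardalos and Vavasis~\cite{PV} and Vavasis~\cite{Vav} on quadratic programs with few negative eigenvalues, and of Kellner~\cite{Kel} on containment of projected polyhedra. As in~\cite{PV}, we encode a combinatorial problem along a parabola. For this we adapt the folding representation of the square due to Yarotsky~\cite{Yar}, whose connection with Gray codes is developed in~\cite{BHH}. The link to pricing is Lemma~\ref{lem:market}, which constructs an arbitrage-free market with prescribed efficient frontiers with and without the claim.

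Section~\ref{sect:prelim} fixes the setting. Section~\ref{sect:error} contains the error bounds, and Section~\ref{sect:cost} the algorithm and its optimality. Special cases and examples follow in Section~\ref{sect:cases}. The lower bounds are proved in the Appendix.

\section{Preliminaries}\label{sect:prelim}

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\|\cdot\|$ for the maximum norm. The vectors of ones in $\R^d$ and $\R^q$ are $e$ and $\one$, and $e_l$ is the $l$-th unit vector of $\R^d$.

\subsection{Set-Valued Buy and Sell Prices}

Let $\Omega$ be finite, let $L$ be the space of $\R^d$-valued random vectors, and let $L_+$ be its nonnegative cone. The following is assumed throughout. It is implied by Assumptions~2.8 and~4.2 of~\cite{RU}.

\begin{assumption}\label{ass}
\begin{enumerate}[a.]
\item Preferences are represented by $U=(U_1,\dots,U_q)$ with $U_i=\E_{Q_i}u_i$. Each $Q_i$ is a probability measure. Each $u_i:\R^d\to\R\cup\{-\infty\}$ is proper, concave and increasing, and $u_i(x+te)>u_i(x)$ whenever $t>0$ and $u_i(x)$ is finite.
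\item The terminal wealths attainable from $x\in\R^d$ form the set $x+A$, where $A\subseteq L$ is convex and $A-\R^d_+\subseteq A$.
\end{enumerate}
\end{assumption}

We call the elements of $A$ \emph{hedges}. For a claim $C_T\in L$ let
\begin{equation}\label{eq:V}
V(x,C_T):=\cl\{y\in\R^q \mid y\le U(x+X+C_T)\text{ for some }X\in A\}.
\end{equation}
This is a closed convex lower set. It increases with $x+C_T$, and concavity of $U$ gives
\begin{equation}\label{eq:conc}
(1-\lambda)V(x,C_T)+\lambda V(x',C_T)\subseteq V((1-\lambda)x+\lambda x',C_T),\qquad \lambda\in[0,1].
\end{equation}
Fix an endowment $x_0$ with $V_0:=V(x_0,0)\neq\emptyset$. The \emph{set-valued buy price} is
\[
P^b=P^b(C_T):=\{p\in\R^d\mid V_0\subseteq V(x_0-p,C_T)\}.
\]
The sell price is $P^s(C_T)=-P^b(-C_T)$, so every result below has a counterpart for it. We put $\bar c:=\|C_T\|+1$.

\subsection{Subsets and Supersets}

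A finite set $\bar{\mathcal X}\subseteq A$ is an \emph{$\eps$-solution} if $\bar Y:=U(x_0+\bar{\mathcal X})$ lies in $\R^q$ and
\[
V_0\subseteq\conv\bar Y+\eps\one-\R^q_+ .
\]
In~\cite{RU} its elements are also weak maximizers, which we will not need, and $\one$ may be any positive vector, which amounts to rescaling the $U_i$. Let $W\subseteq\R^q_+$ be a finite set of weights such that each $w^Ty$, $w\in W$, attains its maximum over $V_0$ in $\bar Y$. The sets of \cite[Section~5.2]{RU} are
\begin{align*}
\Pin&:=\{p\mid \forall y\in\bar Y\ \exists X\in A:\ U(x_0-p+X+C_T)\ge y+\eps\one\},\\
\Pout&:=\Big\{p\ \Big|\ \forall w\in W:\ \sup_{y\in V(x_0-p,C_T)}w^Ty\ge\sup_{y\in V_0}w^Ty\Big\},
\end{align*}
and it is shown there that $\Pin\subseteq P^b\subseteq\Pout$.

\subsection{Polyhedral Approximation}

We need the constructions of~\cite{Dud,BI} in a form that tolerates inexact projections.

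\begin{lemma}\label{lem:dudley}
Let $n\ge1$ and $r,\delta>0$. There is a grid $Z$ on the boundary of $[-2r,2r]^n$, with at most $c_n(1+r/\delta)^{(n-1)/2}$ points, that has the following property. Let $S\subseteq[-r,r]^n$ be nonempty, compact and convex. For $v\in Z$ let $x_v\in S$ be within $\delta/(40n)$ of the Euclidean projection $\hat v$ of $v$ onto $S$. Then
\begin{enumerate}
\item $S\subseteq\conv\{x_v\mid v\in Z\}+\delta\mathbb B$;
\item $S\subseteq\{x\in[-r,r]^n\mid \forall v\in Z:\ (v-x_v)^T(x-x_v)\le r\delta/8\}\subseteq S+\delta\mathbb B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $Z$ so that every boundary point of $[-2r,2r]^n$ is within $h:=\frac12\min\{r,\sqrt{r\delta}\}$ of $Z$. Let $\nu$ be an outer unit normal of $S$ at $x$. The point $x+t\nu$ lies on that boundary for some $t\ge r$, and its projection is $x$. Take $v\in Z$ within $h$ of it. The projection and the identity minus the projection are nonexpansive, so $|x-\hat v|\le h$ and $|t\nu-(v-\hat v)|\le h$. Hence
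\[
t\nu^T(x-\hat v)+(v-\hat v)^T(\hat v-x)\le h^2,
\]
and both summands are nonnegative. The first gives $\nu^T(x-x_v)\le h^2/r+\delta/40\le\delta$. Every unit vector is an outer normal at some point, so 1.\ follows.

On $[-r,r]^n$, the functions $(v-x_v)^T(\cdot-x_v)$ and $(v-\hat v)^T(\cdot-\hat v)$ differ by at most $5r\sqrt n\,|x_v-\hat v|\le r\delta/8$. This gives the first inclusion in 2. A point of the polyhedron outside $S$ can be written as $x+s\nu$ with $x,\nu$ as above and $s>0$. Then $s(v-\hat v)^T\nu\le h^2+r\delta/4\le r\delta/2$, while $(v-\hat v)^T\nu\ge t-h\ge r/2$. Thus $s\le\delta$.
\end{proof}

\section{Error Bounds for the Buy and Sell Prices}\label{sect:error}

An error in utility can be converted into an error in price only if money buys utility. The appropriate condition is that, for some $\gamma>0$,
\begin{equation}\label{N}\tag{N}
V_0+\gamma\one\subseteq V(x_0+e,0).
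\end{equation}
Sufficient conditions are given in Proposition~\ref{prop:regular}. In place of $\Pout$ we use
\[
\Pnew:=\{p\in\R^d\mid \bar Y\subseteq V(x_0-p,C_T)\}.
\]
The definitions give $P^b\subseteq\Pnew\subseteq\Pout$. When the closure in~\eqref{eq:V} is superfluous, $\Pnew$ is described by the same constraints as $\Pin$, without the term $\eps\one$.

\begin{theorem}\label{thm:error}
Let $\Pin$ and $\Pnew$ be formed from an $\eps$-solution $\bar{\mathcal X}$, where $\eps>0$.
\begin{enumerate}
\item If \eqref{N} holds and $\eps\le\gamma/2$, then
\[
p-\frac{3\eps}{\gamma}(\bar c+\|p^+\|)\,e\in\Pin\qquad\text{for all }p\in\Pnew .
\]
\item Suppose in addition that $P^b\subseteq De-K$ for some $D\ge0$ and some convex cone $K\subseteq\R^d$ with $A-K\subseteq A$. Then
\[
\Pin\subseteq P^b\subseteq\Pnew\subseteq\Pin+\frac{3\eps}{\gamma}(\bar c+D)\,e .
\]
\item If \eqref{N} fails for all $\gamma>0$, then $\Pin=\emptyset$ whenever $\bar{\mathcal X}$ is also an $\eps/2$-solution.
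\end{enumerate}
\end{theorem}

\begin{proof}
For $t\in\R$ let $P_t:=\{p\mid V_0+t\one\subseteq V(x_0-p,C_T)\}$, so that $P_0=P^b$. These are lower sets, and~\eqref{eq:conc} gives $(1-\lambda)P_t+\lambda P_{t'}\subseteq P_{(1-\lambda)t+\lambda t'}$. As $V(x_0-p,C_T)$ is a convex lower set, $\Pnew\subseteq P_{-\eps}$. If $y+2\eps\one$ lies in $V(x_0-p,C_T)$, then some hedge achieves at least $y+\eps\one$. Hence $P_{2\eps}\subseteq\Pin$.

1. By \eqref{N}, $p^\circ:=-\bar ce\in P_\gamma$. Let $t\le0\le t'\le\gamma$, $p\in P_t$ and $\lambda:=(t'-t)/(\gamma-t)$. Then $p-\lambda(p-p^\circ)\in P_{t'}$. Since $\lambda\le(t'-t)/\gamma$ and $p-p^\circ\le(\bar c+\|p^+\|)e$, we obtain
\begin{equation}\label{eq:shift}
p-\frac{t'-t}{\gamma}(\bar c+\|p^+\|)\,e\in P_{t'} .
\end{equation}
Take $t=-\eps$ and $t'=2\eps$.

2. Let $p\in P_{-\eps}$. Then $p^\circ+\frac{\gamma}{\gamma+\eps}(p-p^\circ)\in P_0\subseteq De-K$, so $p-p^\circ\in\frac{\gamma+\eps}{\gamma}(\bar c+D)e-K$. Therefore the point $p-\frac{3\eps}{\gamma+\eps}(p-p^\circ)$ of $P_{2\eps}$ lies in $p-\frac{3\eps}{\gamma}(\bar c+D)e+K$. The claim follows because $A-K\subseteq A$ implies $P_{2\eps}-K\subseteq P_{2\eps}$.

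3. Suppose $p\in\Pin$, and let $a:=\bar c+\|p\|\ge1$. Then
\[
V_0+\tfrac\eps2\one\subseteq\conv\bar Y+\eps\one-\R^q_+\subseteq V(x_0-p,C_T)\subseteq V(x_0+ae,0).
\]
By~\eqref{eq:conc}, condition \eqref{N} holds with $\gamma=\eps/(2a)$, a contradiction.
\end{proof}

\begin{remark}
The hypothesis of 2.\ is automatic for $d=1$ (Proposition~\ref{prop:d1}). The two computed price bounds then differ by at most $3\eps(2\|C_T\|+1)/\gamma$, in line with the linear decay observed in \cite[Table~1]{RU}. No such bound holds for $\Pout$, see Example~\ref{ex:out}.
\end{remark}

\section{Computing the Prices at Optimal Cost}\label{sect:cost}

From now on $\eps$ is the accuracy required of the price. We fix a range $B:=[-R,R]^d$ with $R\ge\bar c$, and put
\[
\kappa:=q+d-2 .
\]

\begin{definition}
An \emph{$\eps$-approximation} of the buy price is a polyhedron $H$, given by linear inequalities, with $P^b\cap B\subseteq H\subseteq P^b+\eps e$.
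\end{definition}

We say that a hedge $X'$ \emph{dominates} a hedge $X$ if $U(x_0+X')\ge U(x_0+X)$.

\begin{definition}
The model is \emph{$(\rho,\gamma)$-regular}, where $\rho,\gamma>0$, if \eqref{N} holds and every hedge $X$ with $U(x_0+X)\in\R^q$ is dominated by a hedge $X'$ with $\|U(x_0+X')\|\le\rho$. It is \emph{normalized} if it is $(1,\frac12)$-regular, $x_0=0$, $\|C_T\|\le1$ and $R=2$.
\end{definition}

For $d=1$, an $\eps$-approximation in a regular model determines the indifference price bound up to $\eps$, by Proposition~\ref{prop:d1}. Example~\ref{ex:irregular} shows that regularity cannot be replaced by boundedness of the utility maximization problem.

\subsection{The Number of Hedges}

Scalarization methods learn about the market by solving optimization problems over it. We measure their cost as follows. An algorithm is given all data except $A$, and its own computations are free. In a \emph{call}, it specifies an integer $l\ge1$, an arbitrary function $f:L^l\to[0,\infty]$ and a positive tolerance. It receives some point of $A^l$ that minimizes $f$ over $A^l$ up to this tolerance. The call costs $l$ hedges, and it may depend on all earlier answers.

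\begin{theorem}\label{thm:main}
There are positive constants $c_{q,d}$ and $c'_{q,d}$ such that the following hold.
\begin{enumerate}
\item In every $(\rho,\gamma)$-regular model, an $\eps$-approximation can be computed from at most
\[
c_{q,d}\Big(1+\frac{\rho R}{\gamma\eps}\Big)^{(q-1)/2}\Big(1+\frac R\eps\Big)^{(d-1)/2}
\]
convex programs, each involving one hedge. This number is $O(\eps^{-\kappa/2})$ as $\eps\to0$.
\item Let $\kappa\ge1$ and $\eps\le c'_{q,d}$. Every algorithm that returns an $\eps$-approximation with probability at least $2/3$ in each normalized model needs at least $c'_{q,d}\,\eps^{-\kappa/2}$ hedges in the worst case. This holds already for arbitrage-free markets with one fixed choice of $\Omega$, $U$ and $C_T$, where $U$ may be taken to have either a single utility function or a single prior.
\end{enumerate}
\end{theorem}

The second assertion is proved in the Appendix.

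\begin{proof}[Proof of 1]
Let $\eta:=\gamma\eps/(8R)$. The algorithm has two rounds.

\emph{First round.} Apply Lemma~\ref{lem:dudley}-1.\ with $r=\rho$ and $\delta=\eta$ to
\[
S_0:=\cl\{y\in[-\rho,\rho]^q\mid y\le U(x_0+X)\text{ for some }X\in A\}.
\]
Regularity gives $V_0=S_0-\R^q_+$. We therefore obtain a finite set $Y\subseteq V_0$ with $V_0\subseteq\conv Y+\eta\one-\R^q_+$.

\emph{Second round.} For each $y\in Y$ consider
\[
S_y:=\cl\{p\in B\mid y-\eta\one\le U(x_0-p+X+C_T)\text{ for some }X\in A\}.
\]
This set contains $P^b\cap B$, and in particular $-\bar ce$. Lemma~\ref{lem:dudley}-2.\ with $r=R$ and $\delta=\eps/3$ yields a polyhedron $H_y\subseteq B$. Return $H:=\bigcap_{y\in Y}H_y$.

Each projection is a convex program with one hedge. A feasible point whose squared distance to $v$ is within $\delta'^2$ of the infimum lies within $\delta'$ of the projection, so approximate solutions suffice. The number of programs follows from the lemma.

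Clearly $P^b\cap B\subseteq H$. Let $p\in H$ and $p':=p-\frac\eps2e$. For each $y\in Y$, the set whose closure is $S_y$ has a point within $\eps/2$ of $p$, and this point is at least $p'$. Hence $Y-\eta\one\subseteq V(x_0-p',C_T)$, which gives $p'\in P_{-2\eta}$. As $\bar c+\|p'^+\|\le2R$, formula~\eqref{eq:shift} with $t=-2\eta$ and $t'=0$ shows that $p-\eps e=p'-(4\eta R/\gamma)e\in P^b$.
\end{proof}

\subsection{The Running Time}

One may hope to do better when the market is known explicitly. Call a model \emph{piecewise linear} if each $u_i$ is given as a minimum of finitely many affine functions, $A=\mathcal L-L_+$ for a linear space $\mathcal L$ given by spanning vectors, and all data are rational. This is a frictionless one-period market, and for $d=1$ it is of the type used in \cite[Section~6.1]{RU}. Let $\Sigma$ be the binary length of the input, including $\rho$, $\gamma$, $R$ and $\eps$.

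The strong exponential time hypothesis (SETH), which goes back to~\cite{IP}, asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

\begin{theorem}\label{thm:time}
Consider normalized arbitrage-free piecewise linear models, and $\eps\le1$.
\begin{enumerate}
\item For fixed $q$ and $d$, an $\eps$-approximation can be computed in time $\eps^{-\kappa/2}\Sigma^{O(1)}$.
\item Fix $q$ and $d$ with $\kappa\ge1$. Under SETH, time $\eps^{-\kappa/2+\delta}\Sigma^{O(1)}$ does not suffice for any $\delta>0$.
\item For $d=1$ and $q=2$, it is coNP-hard to decide whether a given $p$ lies in $P^b$.
\item If $d=1$ and $q$ is part of the input, no algorithm computes an $\eps$-approximation in time polynomial in $\Sigma$ and $1/\eps$, unless ${\rm P}={\rm NP}$.
\end{enumerate}
Assertions 2.--4.\ hold both for a single utility function and for a single prior.
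\end{theorem}

The proof is in the Appendix. For $q=1$, membership in $P^b$ is decided by two linear programs. Exact pricing therefore becomes hard as soon as a second prior or a second utility is admitted.

\begin{remark}
The lower bounds are worst-case statements, proved with piecewise linear utilities. For $d\ge2$ the markets used satisfy Assumption~4.2 of~\cite{RU}, but are not built from solvency cones. Faster methods for narrower classes, such as exponential utilities in frictionless markets, are not excluded.
\end{remark}

\section{Special Cases and Examples}\label{sect:cases}

\subsection{Regular Models}

\begin{proposition}\label{prop:regular}
Suppose that $\mathcal X\subseteq A$ is bounded, that $U(x_0+\mathcal X)$ is a bounded subset of $\R^q$, and that every hedge with finite utilities is dominated by an element of $\mathcal X$. Then the model is regular.

Such a set exists if $A$ is a closed cone with $A\cap L_+=\{0\}$, the priors have full support, and one of the following holds:
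\begin{enumerate}[a.]
\item each $u_i$ is real-valued and $\lim_{t\to\infty}u_i(tx)/t=-\infty$ for all $x\notin\R^d_+$;
\item $x_0\ge0$ and the intersection of the domains of the $u_i$ is $\R^d_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
The domain of $U$ is an upper set, so it contains $x_0+e+\cl\mathcal X$ in its interior. The functions $U_i(x_0+X+2e)-U_i(x_0+X+e)$ are thus continuous and positive on the compact set $\cl\mathcal X$. Let $\gamma>0$ be a common lower bound. By concavity, $U(x_0+X+e)\ge U(x_0+X)+\gamma\one$ on $\mathcal X$, which gives \eqref{N}.

In case a., let $\mathcal X_i:=\{X\in A\mid U_i(x_0+X)\ge U_i(x_0)\}$. This closed convex set contains $0$. If it were unbounded, it would contain a ray $\{tX\mid t\ge0\}$ with $X\notin L_+$. But $U_i(x_0+tX)\to-\infty$, since a concave function grows at most linearly. Take $\mathcal X:=\bigcup_i\mathcal X_i$; every other hedge is dominated by $0$. In case b., take $\mathcal X:=\{X\in A\mid x_0+X\ge0\}$, whose recession cone is $A\cap L_+=\{0\}$.
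\end{proof}

Case a.\ covers \cite[Example~6.6]{RU}. In \cite[Example~6.1]{RU}, one can take for $\mathcal X$ the hedges whose stock holding lies between the two individual optima $(\log3)/8$ and $10/3$.

\subsection{Univariate Utility Functions}

\begin{proposition}\label{prop:d1}
Let $d=1$ and $V_0\ne\R^q$, and let \eqref{N} hold. Then $-\|C_T\|\in P^b\subseteq(-\infty,\|C_T\|]$.
\end{proposition}

\begin{proof}
The first claim follows from monotonicity. If $\|C_T\|+\delta\in P^b$ with $\delta>0$, then $V_0\subseteq V(x_0-\delta,0)$. By \eqref{N} and~\eqref{eq:conc}, $V_0+\frac{\delta\gamma}{1+\delta}\one\subseteq V_0$. Iterating gives $V_0=\R^q$.
\end{proof}

In the next two examples $x_0=0$, and there are two priors and the single utility $1-\exp(-x)$.

\begin{example}\label{ex:out}
Let $\Omega=\{1,2,3,4\}$ and let one asset with price increment $(1,1,-1,-1)$ be traded. Put $Q^w:=\frac12(w,1-w,1-w,w)$, and take the priors $Q^{1/4}$ and $Q^{3/4}$. Both are martingale measures, so $V_0=-\R^2_+$. Hence $\{0\}$ is an $\eps$-solution for every $\eps$, it maximizes every weighted sum, and $\Pnew=P^b$.

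A weight vector corresponds to a mixture $Q^w$ with $w\in[\frac14,\frac34]$. Given any finite $W$, choose $w^*$ in this interval that corresponds to no element of $W$. Define $C_T$ by
\[
\exp(-C_T)=(1,\,1-\mu,\,1,\,1-\mu'),\qquad \mu:=\frac1{2-w^*},\quad \mu':=\frac1{1+w^*}.
\]
The classical indifference price under $Q^w$ is $-\frac12\log\big((1-(1-w)\mu)(1-w\mu')\big)$. It is strictly convex in $w$, with its minimum at $w^*$. Thus $\Pout\ne P^b$, although the utility maximization problem has been solved without error.
\end{example}

\begin{example}\label{ex:irregular}
Let $\Omega=\{1,2,3\}$, $Q_1=(\frac12,\frac12,0)$, $Q_2=(0,0,1)$ and $C_T=(1,-1,0)$. Let $A$ consist of all vectors below some $(a+b,a-b,-a)$, and let $A^k$ be obtained by requiring $a+|b|\le k$. These markets are arbitrage-free, and all utilities are at most $1$.

In $A$ the claim is replicable at no cost, so $0\in P^b$. In $A^k$ the best value of $U_1$ is $1-\exp(-k)$ without the claim, and $1-\exp(p-k)\cosh1$ after buying it at $p$. So every buy price is at most $-\log\cosh1$. Finitely many answers for $A$ lie in some $A^k$, and are then valid answers for $A^k$. No deterministic algorithm with finitely many calls can therefore guarantee an accuracy below $\log\cosh1$ in all these markets.
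\end{example}

\subsection{Conical Market Models}

Let $A$ be a cone with $A-L_+\subseteq A$, as in a market with solvency cones $K_0,\dots,K_T$. Let $K:=\{x\in\R^d\mid -x\in A\}$ be the cone of portfolios that superhedge the zero claim. Then $A-K\subseteq A$.

\begin{proposition}\label{prop:conical}
Suppose that $\{Y\in L\mid U(Y)\ge y\}$ is bounded below for every $y\in\R^q$. Then, for some $D\ge0$,
\[
-\|C_T\|e-K\subseteq P^b\subseteq De-K .
\]
Consequently, for a closed convex cone $K'$, the set $P^b$ lies in a translate of $-K'$ if and only if $K\subseteq K'$.
\end{proposition}

\begin{proof}
The first inclusion follows from monotonicity and $A-K\subseteq A$. Fix $y\in V_0$ and $M\ge0$ such that $U(Y)\ge y-\one$ implies $Y\ge-Me$. For $p\in P^b$ there is then an $X\in A$ with $x_0-p+X+C_T\ge-Me$. With $D:=M+\|x_0\|+\|C_T\|$ we get $p-De\le X$, so $p-De\in A$. The last claim follows by comparing recession directions.
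\end{proof}

The hypothesis holds, for instance, if the priors have full support, the $u_i$ are bounded above, and $\sum_iu_i(x)\to-\infty$ as $\min_lx_l\to-\infty$. Under \eqref{N}, the error bound of Theorem~\ref{thm:error} is then uniform on $\R^d$. Since $K_0\subseteq K$, the price set is bounded with respect to the ordering cone $K_0$ used in~\cite{RU} exactly when $K_0=K$, whatever the claim.

\appendix
\section{Appendix: Proofs of the results from Section~\ref{sect:cost}}

Throughout, $\kappa\ge1$ and $x_0=0$. Let $\varphi(t):=(|t|-1)^+$ and $u(x):=\sum_{l=1}^d(2x_l-\varphi(x_l))$. We use preferences of two types:
\begin{itemize}
\item[(B)] the single utility $u$ and $q$ priors;
\item[(T)] a single prior and the utilities $u_q:=u$ and $u_i(x):=u(x)-\frac12(x_1-2i)^+$ for $i<q$.
\end{itemize}
All partial slopes of these functions lie in $[\frac12,3]$.

For $x\in\R^d$ let $z(x):=4d\,(x_2,\dots,x_d)\in\R^{d-1}$. Call $x$ \emph{small} if $|x_1|\le\frac12$ and $\|z(x)\|\le1$. For $s\in\R^{q-1}$ put $s_q:=0$, and define $b_1,\dots,b_q\in\R^{q-1}$ by
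\[
b_i^Ts=4q\,s_i-2\sum_{j<q}s_j .
\]
Every $v\in[-2,2]^{q-1}$ is a convex combination of the $b_i$, with weights $(v_i+2)/(4q)$ for $i<q$. If $d=1$ or $q=1$, the variable $z$ or $s$, respectively, is absent.

\subsection{Markets with Prescribed Frontiers}

\begin{lemma}\label{lem:market}
Let $m\ge q-1$, and write $s$ for the first $q-1$ coordinates of $\xi\in\R^m$. Let $F=\sum_{j=1}^Ja_j^+$, where the $a_j$ are rational affine functions of $(\xi,z,\lambda)\in\R^m\times\R^{d-1}\times\R$. Let the integer $\Lambda\ge1$ bound the sum of the absolute values of all their coefficients, constants included.

For either type of preferences there are $\Omega$, priors, a claim $C_T$, a linear map $X:\R^{1+d+m}\to L$, a vector $\beta\in\R^q$ and a number $\alpha\in(0,\frac1{2d}]$ with the following properties.
\begin{enumerate}
\item For every compact convex $\Theta\subseteq[-1,1]^m$ containing $0$, the model with $A_\Theta:=X(\R^{1+d}\times\Theta)-L_+$ is normalized and arbitrage-free. For small $x$ and $\lambda\in\{0,1\}$,
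\begin{equation}\label{eq:front}
V(x,\lambda C_T)=\beta+2(e^Tx)\one+\alpha\big\{\big(b_i^Ts-F(\xi,z(x),\lambda)\big)_{i\le q}\ \big|\ \xi\in\Theta\big\}-\R^q_+ .
\end{equation}
\item The same holds for $A=X(\R^{1+d+m})-L_+$, with $\Theta=[-1,1]^m$ in~\eqref{eq:front}.
\item $1/\alpha$ is bounded by a polynomial in $q,d,m,J,\Lambda$. For fixed $d$, the data can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
The market has rare states, in which the kinks of $u$ produce $F$, and ordinary states, which adjust the linear terms. A portfolio is $\theta=(\tau_0,\tau,\xi)\in\R\times\R^d\times\R^m$. Fix a small $x$ and $\lambda\in\{0,1\}$; the market will not depend on them.

\emph{Step 1: rare states.} Put $M':=4q+\Lambda$ and $M:=2\big((2+4d)J\Lambda+mM'+48q^3\big)$. A rare state $\omega$ has probability $\alpha k_\omega$ under every prior, and $X(\theta)(\omega)=\ell_\omega(\theta)e_{l_\omega}$, $C_T(\omega)=c_\omega e_{l_\omega}$. There are three groups, in which $a_j^0:=a_j(0,0,0)$:
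\[
\begin{array}{c|c|c|c|c}
\text{index}&k_\omega&l_\omega&\ell_\omega(\theta)&c_\omega\\ \hline
(l,\pm),\ l\le d&M&l&-\tau_l\pm\tau_0&0\\
j\le J&\Lambda&1&-\tau_1+\tau_0+\big(a_j(\xi,z(\tau),0)+(\tau_0-1)a_j^0\big)/\Lambda&(a_j(0,0,1)-a_j^0)/\Lambda\\
k\le m&M'&1&-\tau_1+\xi_k&0
\end{array}
\]
Each $\ell_\omega$ is linear. Summing over these three groups, define
\[
\Phi(\theta):=\sum_\omega k_\omega\varphi\big(x_{l_\omega}+\ell_\omega(\theta)+\lambda c_\omega\big),\qquad
G_i(\theta):=b_i^Ts+\tfrac{dM}2(\tau_0-1)-\Phi(\theta).
\]
Call $\theta$ \emph{standard} if $\tau_0=1$, $\tau=x$ and $\xi\in[-1,1]^m$. In that case only the second group contributes to $\Phi$, and $\Lambda\varphi(1+a_j/\Lambda)=a_j^+$ because $|a_j|\le\Lambda$. So
\begin{equation}\label{eq:standard}
G_i(\theta)=b_i^Ts-F(\xi,z(x),\lambda)\qquad\text{for standard }\theta .
\end{equation}

For arbitrary $\theta$, let $\Delta:=\max\{|\tau_0-1|,\|\tau-x\|\}$ and $\bar\theta:=(1,x,\bar\xi)$, where $\bar\xi$ is the projection of $\xi$ onto $[-1,1]^m$. We claim that
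\begin{equation}\label{eq:dominate}
G_i(\theta)+48q^3\Delta\le G_i(\bar\theta)\qquad\text{for all }i .
\end{equation}
With $y=x_l-\tau_l$ and $t=\tau_0-1$,
\[
\varphi(y+\tau_0)+\varphi(y-\tau_0)-\tfrac t2\ \ge\ (|y|+t)^+-\tfrac t2\ =\ \tfrac12\big(|y|+\big||y|+t\big|\big)\ \ge\ \tfrac12\max\{|y|,|t|\}.
\]
Hence replacing $(\tau_0,\tau)$ by $(1,x)$ gains at least $M\Delta/2$ from the first group and the term $\frac{dM}2(\tau_0-1)$. It moves each argument of $\varphi$ by at most $(2+4d)\Delta$ in the second group, and by at most $\Delta$ in the third. By the choice of $M$, the net gain is at least $48q^3\Delta$. Replacing $\xi$ by $\bar\xi$ afterwards gains $M'\|\xi-\bar\xi\|_1$ in the third group and loses at most $(4q+\Lambda)\|\xi-\bar\xi\|_1$ elsewhere. This proves~\eqref{eq:dominate}.

In Steps 2 and 3 we complete the market so that, for $\alpha$ small enough,
\begin{equation}\label{eq:U}
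U_i(x+X(\theta)+\lambda C_T)\le\beta_i+2e^Tx+\alpha\big(G_i(\theta)+48q^3\Delta\big),\quad\text{with equality for standard }\theta .
\end{equation}
The ordinary states have total probability $\pi:=1-\alpha\sum k_\omega$, where the sum runs over all rare states. In them the claim pays $c_*e_1$, with $c_*:=-\alpha\sum k_\omega c_\omega/\pi$. Thus $e^TC_T$ has mean zero under every prior.

\emph{Step 2: type (B).} Take ordinary states $\omega_1,\dots,\omega_q$ with $Q_i(\omega_j):=\pi(1+\delta_{ij})/(q+1)$, and let $X(\theta)(\omega_j):=n_j(\theta)e_1$. The linear forms $n_j$ are determined by
\[
2\sum_jQ_i(\omega_j)n_j(\theta)=\alpha\Big(b_i^Ts+\tfrac{dM}2\tau_0-2\sum_\omega k_\omega\ell_\omega(\theta)\Big),\qquad i\le q,
\]
since $I+\one\one^T$ has the inverse $I-\one\one^T/(q+1)$. Then
\[
U_i(x+X(\theta)+\lambda C_T)=\tfrac{\alpha dM}2+2e^Tx+\alpha G_i(\theta)-\sum_jQ_i(\omega_j)\varphi\big(x_1+n_j(\theta)+\lambda c_*\big).
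\]
This gives~\eqref{eq:U}, provided that $|n_j(\theta)|+|c_*|\le\frac12$ for $\|\theta\|\le1$.

\emph{Step 3: type (T).} Add $q-1$ rare states, indexed by $j<q$, with $k_\omega=16q$, $l_\omega=1$, $c_\omega=0$ and
\[
\ell_\omega(\theta)=-\tau_1+(2j+1)\tau_0+\tfrac12(s_{j+1}-s_j).
\]
They are not included in $\Phi$. The wealth in currency $1$ in the $j$-th of them is $Y_j=2j+1+\frac12(s_{j+1}-s_j)+\delta_j$, where $|\delta_j|\le2q\Delta$. For standard $\theta$ we have $Y_j\in[2j,2j+2]$. The nonlinear terms of $u_i$ in the new states therefore contribute to $U_i$ at most
\[
-16q\alpha\sum_{j<q}(Y_j-1)-8q\alpha\sum_{i\le j<q}(Y_j-2i)=\alpha\big(\beta_i'+8qs_1+4qs_i+E_i\big),
\]
with equality for standard $\theta$. Here the sums telescope, $\beta_i'$ is a constant of size $O(q^3)$, and $|E_i|\le48q^3\Delta$. Take one ordinary state, with payoff $n(\theta)e_1$, where
\[
2\pi n(\theta)=\alpha\Big(b_q^Ts-8qs_1+\tfrac{dM}2\tau_0-2\sum_\omega k_\omega\ell_\omega(\theta)\Big)
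\]
and the sum includes the new states. Suppose that $|n(\theta)|+|c_*|\le\frac12$ for $\|\theta\|\le1$. For standard $\theta$, the wealth in currency $1$ is then at most $2$ outside the new states, so $u_i=u$ there, and $\varphi$ vanishes in the ordinary state. For other $\theta$ we use $u_i\le u$ and $\varphi\ge0$. Since $b_q^Ts+4qs_i=b_i^Ts$, we obtain~\eqref{eq:U} with $\beta_i=\alpha(\beta_i'+dM/2)$.

\emph{Step 4: conclusion.} As long as $\pi\ge\frac12$, the quantities $1-\pi$, $c_*$, $\beta$ and the coefficients of $n_j$ and $n$ are at most $\alpha$ times a polynomial in $q,d,m,J,\Lambda$ in absolute value. We can thus take for $1/\alpha$ a polynomially bounded integer, at least $2d$, such that $\pi\ge\frac12$, the provisos above hold, and $\|\beta\|+\alpha(4q^2+\Lambda)\le1$.

By~\eqref{eq:dominate} and~\eqref{eq:U}, $\bar\theta$ is at least as good as $\theta$ in all $q$ criteria, and $\bar\xi=\xi$ if $\xi\in\Theta$. Together with~\eqref{eq:standard}, this proves~\eqref{eq:front} in both markets. For $x=0$ and $\lambda=0$ it shows that $\rho=1$ is admissible. The slopes give \eqref{N} with $\gamma=\frac12$, and $\|C_T\|\le1$. Finally, $U$ is bounded above on $A$. An arbitrage would make it unbounded, because the priors have full support and the slopes are at least $\frac12$.
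\end{proof}

The next lemma shows that the price detects a small dent in the frontier, wherever it is located. In the setting of Lemma~\ref{lem:market}, suppose that every $s\in[-1,1]^{q-1}$ occurs for some $\xi\in\Theta$. For a constant $F_0$ and $t=(s,z)\in[-1,1]^\kappa$, let
\[
g_\lambda(t):=\min\{F(\xi,z,\lambda)\mid\xi\in\Theta\text{ begins with }s\}-F_0 .
\]
For $\eta\in(0,1]$ define the set of test prices
\[
\Gamma:=\big\{-x\ \big|\ \|z(x)\|\le1,\ 2e^Tx=\alpha(|z(x)|^2+\eta)\big\}.
\]
Such $x$ are small, since $|x_1|\le\alpha d/2+(d-1)/(4d)\le\frac12$. In particular $\Gamma\subseteq B$.

\begin{lemma}\label{lem:test}
Suppose that $|t|^2\le g_0(t)\le|t|^2+\eta$ for all $t$. Let $H$ be an $\eps$-approximation with $\eps=\alpha\eta/(4d)$.
\begin{enumerate}[a.]
\item If $g_1(t)\le|t|^2+\eta$ for all $t$, then $\Gamma\subseteq P^b$ and $\Gamma\subseteq H$.
\item If there is $t^*\in[-1,1]^\kappa$ with $g_1(t)\ge2t^Tt^*-|t^*|^2+3\eta$ for all $t$, then $\Gamma\not\subseteq P^b$ and $\Gamma\not\subseteq H$.
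\end{enumerate}
\end{lemma}

\begin{proof}
a. For $-x\in\Gamma$ and $z=z(x)$ we have $2e^Tx-\alpha g_1(s,z)\ge-\alpha|s|^2\ge-\alpha g_0(s,0)$ for all $s$. Hence $V(x,C_T)\supseteq V_0$ by~\eqref{eq:front}.

b. Write $t^*=(s^*,z^*)$. Take $-x\in\Gamma$ with $z(x)=z^*$, and convex weights $w$ with $\sum_iw_ib_i=2s^*$. By~\eqref{eq:front}, up to the common constant $w^T\beta-\alpha F_0$, the maximum of $w^Ty$ over $V_0$ is at least $\alpha(|s^*|^2-\eta)$. Over $V(x,C_T)$ it is at most
\[
\alpha(|z^*|^2+\eta)+\alpha(|s^*|^2-|z^*|^2-3\eta)=\alpha(|s^*|^2-2\eta).
\]
Adding $\eps e$ to $x$ raises each utility by at most $3d\eps<\alpha\eta$. So $-x-\eps e\notin P^b$, and $-x$ lies in neither $P^b$ nor $H$.
\end{proof}

\subsection{The Lower Bound on the Number of Hedges}

\begin{proof}[Proof of Theorem~\ref{thm:main}-2]
Let $m:=\kappa+2$ and $\xi=(\zeta,r)$, where $\zeta=(s,z',\lambda')\in\R^{\kappa+1}$. Put
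\[
F:=m(r+1)^++(1-\lambda)^++2\|z-z'\|_1+2|\lambda-\lambda'|,\qquad F_0:=m+1 .
\]
Lemma~\ref{lem:market} gives $\Omega$, $U$, $C_T$ and $\alpha$, which depend only on $q$, $d$ and the type of preferences. Let $\eps\le\alpha/(12d)$ and $\eta:=4d\eps/\alpha\le\frac13$. For $t^*\in[-1,1]^\kappa$ let $\zeta^*:=(t^*,1)$, and define
\[
\Theta:=\{\xi\in[-1,1]^m\mid mr\ge|\zeta|^2\},\qquad
\Theta(t^*):=\{\xi\in\Theta\mid mr\ge2\zeta^T\zeta^*-|\zeta^*|^2+3\eta\}.
\]
Both sets contain $0$. A point of $\Theta\setminus\Theta(t^*)$ satisfies $|\zeta-\zeta^*|^2<3\eta\le1$.

In either set, the least feasible value of $mr$ is a function $f(\zeta)\in[0,m]$ on $[-1,1]^{\kappa+1}$ that is $2$-Lipschitz for the $1$-norm. The minimum defining $g_\lambda$ is therefore attained at $z'=z$, $\lambda'=\lambda$, and $g_\lambda(t)=f(t,\lambda)-\lambda$. For $\Theta$ this gives $g_0(t)=g_1(t)=|t|^2$. For $\Theta(t^*)$ it gives $g_0(t)=|t|^2$ and $g_1(t)\ge2t^Tt^*-|t^*|^2+3\eta$. By Lemma~\ref{lem:test}, no polyhedron is an $\eps$-approximation for both $A_\Theta$ and $A_{\Theta(t^*)}$.

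Let $t^*$ range over a grid in $[-1,1]^\kappa$ with spacing $2\sqrt{3\eta}$ and with
\[
N\ge(3\eta)^{-\kappa/2}=\Big(\frac{\alpha}{12d\eps}\Big)^{\kappa/2}
\]
points. The sets $\Theta\setminus\Theta(t^*)$ are pairwise disjoint. Hence each hedge in $A_\Theta$ belongs to all but at most one of the markets $A_{\Theta(t^*)}$.

Fix a rule for answering calls in $A_\Theta$. If the hedges of an answer belong to the smaller market $A_{\Theta(t^*)}$, the answer is valid there too, and we let that market give it. Suppose that an algorithm always uses fewer than $N/3$ hedges. Run it with the same random choices in all these markets. For some $t^*$, the runs in $A_\Theta$ and $A_{\Theta(t^*)}$ differ with probability less than $1/3$. When they agree, at least one output is wrong. The two success probabilities thus sum to less than $4/3$, a contradiction.
\end{proof}

The argument is unchanged if the answers also include supporting inequalities for the market, such as those obtained from Lagrange multipliers. An inequality valid for $A_\Theta$ is valid for every $A_{\Theta(t^*)}$.

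\subsection{The Bounds on the Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
In a piecewise linear model, each projection in the proof of Theorem~\ref{thm:main}-1.\ is a rational convex quadratic program. Such programs can be solved exactly in polynomial time~\cite{KTK}. As there are only two rounds, all numbers have polynomial length. This proves 1., also for $\kappa=0$.

For the lower bounds, take a formula in conjunctive normal form in which no clause contains a variable twice. After adding fewer than $\kappa$ variables, index the variables by $(i,k)$ with $1\le i\le\kappa$ and $1\le k\le n$. Put
\[
h:=2^{-n},\qquad n':=n+\kappa+1,\qquad\eta:=h^2/3 .
\]

\emph{Step 1: a linear system.} Let $\Pi$ be the box of all $\vartheta=(y,\sigma,\nu)$ with $|y_{ik}|\le2^{-k}$ for $0\le k\le n'$, $|\sigma_{ik}|\le1$ for $1\le k\le n$, and $0\le\nu\le1$. Write $y_0:=(y_{i0})_{i\le\kappa}$ and $r_{ik}:=y_{ik}+2^{-k}$. The function $\Psi(\vartheta):=\sum_i\sum_{k=1}^{n'}(r_{ik}^2-y_{ik}^2)$ is affine, and
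\begin{equation}\label{eq:fold}
\Psi(\vartheta)-|y_0|^2=\sum_i\sum_{k=1}^{n'}(r_{ik}^2-y_{i,k-1}^2)-\sum_iy_{in'}^2 .
\end{equation}
The last sum is at most $\kappa4^{-n'}\le h^2/16$. Consider the constraints
\begin{gather*}
|\sigma_{ik}|\le\nu,\quad |y_{i,k-1}-h\sigma_{ik}|+h\nu\le r_{ik}\quad(k\le n),\qquad |y_{i,k-1}|\le r_{ik}\quad(k>n),\\
\sum(\nu\pm\sigma_{ik})\ge2\nu\quad\text{for each clause}.
\end{gather*}
The sum runs over the literals of the clause, with the minus sign for negated variables. Write these constraints as affine inequalities $\chi_j(\vartheta)\le0$, $j\le J'$. Let $v:=\sum_j\chi_j(\vartheta)^+$ and $M_0:=9\kappa n'$, and define
\begin{equation}\label{eq:g}
g_\lambda(t):=\max_{\vartheta\in\Pi}\big\{2t^Ty_0-\Psi(\vartheta)+\lambda h^2\nu-M_0v\big\},\qquad t\in[-1,1]^\kappa .
\end{equation}

\emph{Step 2: upper bounds.} Let $\vartheta\in\Pi$, and let $\sigma'_{ik}$ be the projection of $\sigma_{ik}$ onto $[-\nu,\nu]$, so that $|\sigma_{ik}-\sigma'_{ik}|\le v$. For $k\le n$ put $r':=|y_{i,k-1}-h\sigma'_{ik}|+h\nu$. Then $r'\le2$ and $r'\le r_{ik}+2v$, so $r_{ik}^2\ge r'^2+2r'(r_{ik}-r')\ge r'^2-8v$. Moreover, $r'-|y_{i,k-1}|\ge h(\nu-|\sigma'_{ik}|)\ge0$ and $r'+|y_{i,k-1}|\ge h\nu$. Hence
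\[
r_{ik}^2-y_{i,k-1}^2\ge h^2\nu(\nu-|\sigma'_{ik}|)-8v .
\]
For $k>n$, the same argument with $r'=|y_{i,k-1}|$ gives $r_{ik}^2-y_{i,k-1}^2\ge-8v$. By~\eqref{eq:fold},
\[
\Psi(\vartheta)-|y_0|^2\ge h^2\nu\sum_i\sum_{k\le n}(\nu-|\sigma'_{ik}|)-8\kappa n'v-\frac{h^2}{16}.
\]
Since $2t^Ty_0-|y_0|^2\le|t|^2$, it follows that $g_0(t)\le|t|^2+\eta$.

Suppose that the formula is unsatisfiable. Set the variable $(i,k)$ to true exactly when $\sigma'_{ik}\ge0$. Some clause is violated, and each of its literals has $\pm\sigma'_{ik}=-|\sigma'_{ik}|$. Its constraint shows that the last double sum is at least $2\nu-(\kappa n+1)v\ge2\nu-\kappa n'v$. Therefore
\[
g_1(t)\le|t|^2+\frac{h^2}{16}+h^2\max_\nu(\nu-2\nu^2)=|t|^2+\frac{3h^2}{16}\le|t|^2+\eta .
\]

\emph{Step 3: lower bounds.} Take $\nu=0$, $\sigma=0$, $y_0=t$ and $y_{ik}:=|y_{i,k-1}|-2^{-k}$. This point lies in $\Pi$ and has $v=0$. Also $\Psi\le|t|^2$ by~\eqref{eq:fold}. Hence $g_0(t)\ge|t|^2$.

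Suppose that $\sigma\in\{\pm1\}^{\kappa n}$ is a satisfying assignment. Take $\nu=1$ and $y_{in}=0$. Define $y_{i,k-1}:=\sigma_{ik}r_{ik}$ for $k=n,\dots,1$, and $y_{ik}:=|y_{i,k-1}|-2^{-k}$ for $k>n$. Backward induction gives $|y_{ik}|\le2^{-k}-h$ for $k\le n$. Thus $r_{ik}\ge h$ and $|y_{i,k-1}-h\sigma_{ik}|+h=r_{ik}$ for $1\le k\le n$. Again the point lies in $\Pi$, $v=0$ and $\Psi\le|y_0|^2$. With $t^*:=y_0$ we obtain $g_1(t)\ge2t^Tt^*-|t^*|^2+3\eta$ for all $t$.

So the functions~\eqref{eq:g} satisfy case a.\ of Lemma~\ref{lem:test} if the formula is unsatisfiable, and case b.\ if it is satisfiable.

\emph{Step 4: the market.} Substitute
\[
-M_0v=\min_{\mu\in[-1,1]^{J'}}\Big\{-\frac{M_0}2\sum_j(1+\mu_j)\chi_j(\vartheta)\Big\}
\]
into~\eqref{eq:g}. The resulting expression is affine in $\vartheta$ and in $\mu$ separately, so the minimax theorem allows us to maximize over $\Pi$ first. The maximum over this box is the sum of an affine function of $\mu$, the positive part of the coefficient of $\nu$, and the absolute values of the other coefficients, each multiplied by the half-width of its interval. All these coefficients are affine in $(t,\mu,\lambda)$.

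Add a constant $F_0$ that makes the first term nonnegative on the cube, and use $|a|=a^++(-a)^+$. We obtain a function $F$ as in Lemma~\ref{lem:market}, with $\xi=(s,\mu)$, such that
\[
g_\lambda(s,z)=\min_{\mu\in[-1,1]^{J'}}F((s,\mu),z,\lambda)-F_0 .
\]
The numbers $m$, $J$, $\Lambda$ and the binary length of $F$ are polynomial in $\kappa$ and the length of the formula. Lemma~\ref{lem:market}-2.\ now yields a normalized arbitrage-free piecewise linear model of either type, with $1/\alpha$ polynomially bounded. For $\eps:=\alpha4^{-n}/(12d)$ and any $\eps$-approximation $H$, Lemma~\ref{lem:test} gives
\[
\text{the formula is unsatisfiable}\iff\Gamma\subseteq P^b\iff\Gamma\subseteq H .
\]

\emph{Step 5: consequences.} On $\Gamma$, a linear function of the price is a constant plus a sum of univariate quadratics in $z_1,\dots,z_{d-1}\in[-1,1]$. So $\Gamma\subseteq H$ can be checked with $O(d)$ arithmetic operations per inequality. With fast multiplication, the time needed is the length of the output times a factor polynomial in its logarithm and in $\Sigma$.

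For 2.\ we may assume $\delta<\kappa/2$. An algorithm with time $\eps^{-\kappa/2+\delta}\Sigma^{O(1)}$ would decide satisfiability in time $2^{(1-2\delta/\kappa)\kappa n}$ times a polynomial. As $\kappa n$ exceeds the number of variables by less than $\kappa$, this contradicts SETH. For $d=1$ the set $\Gamma$ is the single price $-\alpha\eta/2$, and taking $q=2$ proves 3. For 4., let $\kappa=q-1$ be the number of variables. Then $n=1$, and $1/\eps$ is polynomially bounded.
\end{proof}

\end{document}
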